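# What a Policy Network Is Worth: The Minimax Regret of Search Using Policy and Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

AlphaZero and its descendants guide search with a policy network and a value network. The A\*MCTS paper models both as true values corrupted by persistent noise, and bounds the cost of search for two families of single-player trees. We determine the best regret that any algorithm can guarantee over all trees, including two-player games. If the value and policy errors are sub-Gaussian with scales $\sigma$ and $\tau$, the minimax regret per move with $N$ queries per move is
$$\tau\cdot\min\Big\{1,\ \frac{\ln(1+\sigma/\tau)}{\ln N}\Big\},$$
up to factors polylogarithmic in the branching factor. For a fixed target regret, the policy network thus reduces the cost of value noise from exponential to polynomial. There are noise levels at which the two networks together give near-optimal play with a number of queries polynomial in the depth, while either one alone requires exponentially many. We also treat noise that decays with depth, and exactly Gaussian noise.

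## 1 Introduction

The search in AlphaGo and AlphaZero (Silver et al., 2016; 2017) consults two predictors. A value network scores states, and a policy network ranks moves. The usual explanation is that the first shortens the search and the second narrows it. This leaves open how their errors combine, and whether search needs both.

The A\*MCTS paper (Anonymous) gives a model in which these questions are precise. The value network returns the true value plus noise. The policy network returns a softmax of the children's true values plus separate noise. Since the networks are fixed, repeating a query repeats the error. That paper proves polynomial sample complexity for two reward models, when the noise at depth $d$ decays faster than $d^{-1/2}$. It uses the policy to discard children, and with two actions its algorithm does not use the policy at all.

We show that the policy network has a second use. Along any path, the change in true value is controlled by the path's log-probability under the policy. The $M$ most probable descendants of a state therefore have values within about $\tau\ln M$ of its own, and each carries an independent value error. Averaging over them substitutes for the repeated measurements that a fixed network cannot provide. With $M\approx\sigma^2/\tau^2$, an error of size $\sigma$ becomes one of size $\tau\ln(\sigma/\tau)$. Lookahead then pays this error once every $\ln N$ moves.

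A matching lower bound shows that no algorithm does better. In long games, the cost of a small regret $\varepsilon$ per move is as follows.

| Networks available | Queries per move |
|---|---|
| Policy only | no budget independent of the depth suffices |
| Value only | $\exp(\Theta(\sigma/\varepsilon))$ |
| Both | $(1+\sigma/\tau)^{\Theta(\tau/\varepsilon)}$ |

The guarantees require no assumption on the rewards and no decay of the noise.

## 2 Background and Related Work

Apart from A\*MCTS, the closest guarantees for search with both predictors are those of Orseau & Lelis (2021), who extend Levin tree search (Orseau et al., 2018). They bound single-agent search effort in terms of a heuristic and the policy's probability of a solution. They do not model prediction errors statistically. Our expansion in order of policy probability, and the counting argument that goes with it, come from that line of work.

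Search can magnify evaluation errors, both in minimax (Nau, 1982) and in beam search (Dalal et al., 2026). UCT and AlphaZero's search also have very poor worst-case behavior (Orseau & Munos, 2024). Conversely, it is known in approximate dynamic programming that multi-step decisions reduce the accumulation of error (Scherrer & Lesner, 2012; Efroni et al., 2019). Our factor $1/\ln N$ comes from this idea, and averaging over a subtree is borrowed from MCTS. The new content is the quantity $\tau\ln(1+\sigma/\tau)$ and its optimality.

For language models, Rohatgi et al. (2025) and Zhu & Lu (2026) analyze sampling with an imperfect value function. The latter obtain polynomial time when its Bellman error is inversely proportional to the horizon. He et al. (2026) analyze beam search under a likelihood gap. To our knowledge, no earlier result determines the joint dependence on the two noise levels in the present model.

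Our lower bound uses a second-moment overlap argument of the kind used by Arias-Castro et al. (2008) for planted paths. Its policy resembles the permanently noisy advice of Boczkowski et al. (2016). The supermartingale behind Lemma 1 is modeled on the additive martingale of Biggins (1977).

## 3 Preliminaries and Summary of Contributions

A game is a complete $K$-ary tree of depth $D$, where $K\ge2$, with arbitrary real rewards at the leaves. Each internal state belongs to Max or Min, and ownership is known. Let $V_s$ be the minimax value of state $s$, let $V^*$ be that of the root, and let $\mathcal C(s)$ be the children of $s$. In A\*MCTS, Max owns every state.

A query at $s$ returns $U_s=V_s+X_s$, where $X_s=0$ at leaves. At an internal state it also returns the probabilities
$$p_r\propto\exp(V_r+X^\pi_r),\qquad r\in\mathcal C(s).$$
We call $X_s$ and the vector $(X_r^\pi)_{r\in\mathcal C(s)}$ the errors *attached to* $s$. They are drawn once. All these variables and vectors are mutually independent, and for every real $t$,
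$$\mathbb E e^{tX_s}\le e^{t^2\sigma^2/2},\qquad \mathbb E e^{tX^\pi_r}\le e^{t^2\tau^2/2}.$$
The algorithm knows $\sigma,\tau>0$. The error laws are otherwise unknown and may vary between states. This class contains the Gaussian errors used in A\*MCTS. We write $\tau=\infty$ when there is no policy network, and $\sigma=\infty$ when there are no value outputs at internal states. At least one of the two is finite.

An algorithm with *budget* $N$, an integer, plays Max and makes at most $ND$ queries in total. As in A\*MCTS, it may query a state only after its parent. It may make all its queries before moving, so backtracking search is allowed. Its regret is $V^*$ minus the expected reward of the leaf reached. The opponent knows all rewards and errors. Let $R(N)$ be the infimum over algorithms of the worst-case regret over games, error laws and opponents.

| Notation | Meaning |
|---|---|
| $n$, $b$, $\eta$ | $\ln N$, $\ \ln(2K)$, $\ \min(\sigma,\tau)$ |
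| $\rho$ | $\tau\min\{1,\ln(1+\sigma/\tau)/n\}$; equal to $\tau$ if $\sigma=\infty$ and to $\sigma/n$ if $\tau=\infty$ |
| $c,C$ | positive absolute constants |
| $c_K,C_K$ | positive constants depending only on $K$ |

Constants may change between occurrences. Asymptotic notation treats $K$ as fixed.

### 3.1 Main Contributions

The main result is that, for $N\ge K^4$ and $D\ge\lceil400\ln N\rceil$,
$$c\,b^{-1}\rho D\ \le\ R(N)\ \le\ C\,b^{5/2}\rho D .$$

- Section 4 gives the algorithm and the upper bound (Theorem 1).
- Section 5 gives the lower bound (Theorem 2).
- Section 6 derives the exponential separation (Corollary 2), and treats decaying noise (Theorem 3) and Gaussian noise (Theorem 4).

Proofs are in the Appendix.

## 4 Approaching $V^*$ Using Value and Policy Networks

To avoid boundary cases, extend each leaf by an infinite $K$-ary tree of virtual states with the leaf's value and no errors. These can be simulated without queries.

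### 4.1 Denoising the Value Network with the Policy Network

Set $T=4\tau\sqrt b$. Define $\pi(r\mid s)\propto p_r^{1/T}$ at Max states and $\pi(r\mid s)\propto p_r^{-1/T}$ at Min states. For $y$ in the subtree of $x$, let $\pi(x,y)$ be the product of these probabilities along the path from $x$ to $y$.

**Lemma 1.** *Let $\tau<\infty$ and $\alpha=e^{-3}$. For each state $x$, the variable*
$$G_x=\sup_y\big\{\alpha|V_x-V_y|/T+2\ln\pi(x,y)\big\},$$
*where $y$ ranges over the subtree of $x$, satisfies $\mathbb P(G_x>u)\le e^{-u}$ for all $u\ge0$.*

The length of the path does not appear in this bound. That matters because the most probable descendants may lie very deep.

Put $M=1$ if $\sigma\le\tau$, and $M=\lceil\sigma^2/\tau^2\rceil$ if $\tau<\sigma<\infty$. Define
$$k=1+\lceil\log_KM\rceil,\qquad \kappa=k\ln K,\qquad m=\lfloor n/(4\kappa)\rfloor .$$
If $\sigma=\infty$, put $m=0$. All ties below are broken by a fixed rule.

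```
Algorithm 1: Evaluate(x)
1: F ← {x}, P ← ∅
2: repeat M times:
3:     remove from F a state y with largest π(x,y), and query y
4:     add y to P, and add its children to F
5: W_x ← mean of U_y over y in P
6: query all states 0,...,k−1 levels below a state of F
7: return W_x and the successors of x, namely
   the states exactly k levels below a state of F
```

When $M=1$, this procedure does not use the policy.

**Lemma 2.** *Let $\sigma<\infty$ and $\theta=\alpha/(8\eta\sqrt b)$. For each state $x$, $\ \mathbb E\exp(\theta|W_x-V_x|)\le e^{4\kappa}$.*

### 4.2 Searching with the Denoised Values

Every infinite path from $x$ meets exactly one successor of $x$. Call the starting state a *checkpoint* of generation 0. The successors of the checkpoints of generation $t$ are the checkpoints of generation $t+1$.

A large search will encounter some badly wrong estimates $W_x$. We limit their influence by averaging a second time, along each line of play.

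```
Algorithm 2: Two-scale search
1: if m = 0, always play a child with largest p_r; otherwise:
2: z ← starting state
3: repeat until the game ends (generations are counted from z):
4:     run Evaluate at every checkpoint of generations 0,...,2m−1
5:     score each checkpoint of generation 2m by the mean of W
       over its ancestors of generations m,...,2m−1
6:     solve the resulting finite game by minimax
7:     follow an optimal strategy for that game until play reaches
       a checkpoint of generation m, and let z be that checkpoint
```

**Theorem 1.** *Let $N\ge K^4$, and start Algorithm 2 at any state $x$. It makes at most $N$ queries per move. For each $L\ge1$ and $u>0$, with probability at least $1-e^{-u}$, simultaneously for all opponents, the state reached after $L$ moves has value at least*
$$V_x-C\,b^{3/2}\rho\,(bL+n+u).$$
*In particular, $R(N)\le Cb^{5/2}\rho D$ whenever $D\ge n$.*

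The proof uses only independence between states and the moment bound (1) for the policy errors. It therefore also covers any deterministic policy whose logit errors are at most $\tau$, however biased they are.

## 5 Limits on Search Using Value and Policy Networks

**Theorem 2.** *Let $N\ge16$ and $D\ge\lceil400\ln N\rceil$. Then $R(N)\ge c\rho D/b$. This holds already for single-player trees with Gaussian value errors.*

A single planted path does not give this bound, since the policy would expose any gap much larger than $\tau$. In our construction, each mistake costs a small multiple of $\min(\sigma,\tau)$ until the value reaches a floor, after about $1+\log_K(1+\sigma/\tau)$ mistakes. The individual losses are too small for the policy to identify reliably, and the policy outputs look the same above the floor as on it. The states above the floor are too sparse for the value network to find.

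Theorems 1 and 2 give the table in the introduction.

**Corollary 1.** *Let $\varepsilon\le c_K\min(\sigma,\tau)$, and let $N^*$ be the least budget with $\limsup_{D\to\infty}R(N^*)/D\le\varepsilon$. Then*
$$\ln N^*=\Theta\Big(\frac{\tau}{\varepsilon}\ln\Big(1+\frac\sigma\tau\Big)\Big).$$
*This means $\Theta(\sigma/\varepsilon)$ when $\tau=\infty$, and $N^*=\infty$ when $\sigma=\infty$.*

## 6 Models

### 6.1 Bounded Reward Model

Suppose the rewards lie in $[0,1]$. Take $\sigma=1$, so that the value error is as large as the whole reward range. Take $\tau=1/D$, so that following the policy can still lose a constant over the game.

**Corollary 2.** *With both networks, regret $\varepsilon\in(0,1)$ is achievable in every such game using $D^{O(1/\varepsilon)}$ queries. With either network alone and $D$ large, every algorithm with budget at most $e^{D/500}$ has worst-case regret at least $c_K$.*

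### 6.2 Decaying Noise Model

Let the errors attached to states at depth $d$ have finite scales $\sigma_d,\tau_d$, both nonincreasing in $d$. Let $\rho_d$ be the corresponding value of $\rho$. It is also nonincreasing.

**Theorem 3.** *If $N\ge\max(D,K^8)$, then*
$$c_K\sum_{400n\le d\le D}\rho_d\ \le\ R(N)\ \le\ C_K\sum_{n/(16\ln K)\le d\le D}\rho_d .$$

Consider polynomial decay as in A\*MCTS, with $\sigma_d=\tau_d=(d+1)^{-\gamma}$ for fixed $\gamma\ge0$. If also $D\ge2\lceil400n\rceil$, then $R(N)$ has order
$$(\ln N)^{-\gamma}\quad(\gamma>1),\qquad \frac{\ln(D/\ln N)}{\ln N}\quad(\gamma=1),\qquad \frac{D^{1-\gamma}}{\ln N}\quad(\gamma<1).$$
Over arbitrary rewards, polynomial budgets therefore achieve every fixed regret exactly when $\gamma\ge1$.

### 6.3 Gaussian Noise Model

The policy errors in Theorem 2 are not identically distributed, and they are dependent among siblings. A\*MCTS assumes independent errors with a known law at each depth. The two networks remain complementary under that stronger assumption.

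**Theorem 4.** *Suppose all internal value errors are $\mathcal N(0,\sigma^2)$, all policy errors are $\mathcal N(0,\tau^2)$, all are independent, and the algorithm knows this. For $N\ge16$, its worst-case regret on single-player trees is at least*

*(a) $c\min(\sigma,\tau)D/\ln N$, if $D\ge\lceil400\ln N\rceil$;*

*(b) $c_K\tau D$, if $D\ge C_KN^2$ and $\sigma/\tau\ge C_KN^4$.*

Theorem 1 still applies. Take a long game with $\sigma\ge2\tau$ and target regret $\varepsilon\tau$ per move, for small $\varepsilon$. With both networks, the required budget lies between $c_K(\sigma/\tau)^{1/4}$ and $(\sigma/\tau)^{C_K/\varepsilon}$. With the value network alone it is $\exp(\Theta(\sigma/(\varepsilon\tau)))$. With the policy alone it must grow with $D$.

## 7 Conclusion

For sub-Gaussian errors, the two networks together act as one evaluator with error $\tau\ln(1+\sigma/\tau)$, and optimal search pays that error once per $\ln N$ moves. The policy error sets the exponent of the search cost, while the value error affects only its base.

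We have not determined the exact dependence on $K$. For known Gaussian laws, our bounds can also differ by a factor of order $\ln(2+\sigma/\tau)$, and knowledge of the law may permit a better algorithm.

## References

Anonymous. A\*MCTS: Search with theoretical guarantee using policy and value functions. Manuscript under double-blind review.

E. Arias-Castro, E. Candès, H. Helgason, and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

J. D. Biggins. Martingale convergence in the branching random walk. *Journal of Applied Probability*, 14, 1977.

L. Boczkowski, U. Feige, A. Korman, and Y. Rodeh. Searching trees with permanently noisy advice: Walking and query algorithms. arXiv:1611.01403, 2016.

G. Dalal, A. Hallak, G. Chechik, and Y. Ziser. More test-time compute can hurt: Overestimation bias in LLM beam search. arXiv:2603.15377, 2026.

Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. How to combine tree-search methods in reinforcement learning. *AAAI*, 2019.

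Q. He, Y. Huang, Y. Cheng, Y. Chen, and Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.

D. Nau. An investigation of the causes of pathology in games. *Artificial Intelligence*, 19, 1982.

L. Orseau and L. Lelis. Policy-guided heuristic search with guarantees. *AAAI*, 2021.

L. Orseau, L. Lelis, T. Lattimore, and T. Weber. Single-agent policy tree search with guarantees. *NeurIPS*, 2018.

L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.

D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

B. Scherrer and B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. *NeurIPS*, 2012.

D. Silver et al. Mastering the game of Go with deep neural networks and tree search. *Nature*, 529, 2016.

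D. Silver et al. Mastering the game of Go without human knowledge. *Nature*, 550, 2017.

Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## 8 Appendix

### 8.1 Proofs of Lemmas 1 and 2

Write $\xi_s=\max_{r\in\mathcal C(s)}|X_r^\pi|$. Summing over the children and both signs gives
$$\mathbb E\exp(\sqrt b\,\xi_s/\tau)\le2Ke^{b/2}=e^{3b/2}.\tag{1}$$

*Proof of Lemma 1.* Fix $s$, and let $Y=\exp(4\xi_s/T)$. Since $b\ge1$, (1) and Jensen's inequality give $\mathbb EY\le e^{3/2}$ and $\mathbb EY^{-1}\ge e^{-3/2}$.

Let $\Delta_r=|V_s-V_r|/T$, and number the children so that $\Delta_1=0$. Let $q_r\propto e^{-\Delta_r}$ be the noiseless policy, and write $\pi_r=\pi(r\mid s)$. Whoever owns $s$,
$$Y^{-1/2}q_r\le\pi_r\le Y^{1/2}q_r .$$
Convexity gives $e^{\alpha\Delta}-1\le\alpha e^\Delta$, and $q_re^{\Delta_r}=q_1$. Hence
$$\sum_r\pi_r^2(e^{\alpha\Delta_r}-1)\le\alpha Y\sum_{r\ne1}q_r^2e^{\Delta_r}=\alpha Yq_1(1-q_1).$$
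On the other hand,
$$1-\sum_r\pi_r^2\ge\pi_1(1-\pi_1)\ge Y^{-1}q_1(1-q_1).$$
Since $\alpha\mathbb EY\le\mathbb EY^{-1}$, we obtain $\mathbb E\sum_r\pi_r^2e^{\alpha\Delta_r}\le1$.

Let $\Delta(x,y)$ be the sum of the normalized gaps along the path from $x$ to $y$. Errors attached to different states are independent, so
$$\Phi_t=\sum_{y\text{ exactly }t\text{ levels below }x}\pi(x,y)^2e^{\alpha\Delta(x,y)}$$
is a nonnegative supermartingale with $\Phi_0=1$. Since $\Delta(x,y)\ge|V_x-V_y|/T$, we have $e^{G_x}\le\sup_t\Phi_t$. Ville's inequality, $\mathbb P(\sup_t\Phi_t>a)\le1/a$, finishes the proof. ∎

*Proof of Lemma 2.* If $\sigma\le\tau$, then $W_x-V_x=X_x$ and $\theta\le1/\sigma$. The expectation is at most $2\sqrt e\le e^{4\kappa}$.

Now let $\sigma>\tau$. Before each removal in Algorithm 1, $F$ has at most $KM$ states, whose probabilities $\pi(x,\cdot)$ sum to one. So every $y\in P$ has $\pi(x,y)\ge1/(KM)$. Let $\bar X$ be the mean value error over $P$. Since $\theta=\alpha/(2T)\le1/\tau$,
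$$\theta|W_x-V_x|\le G_x/2+\ln(KM)+|\bar X|/\tau .$$
The policy errors determine $P$ and $G_x$. Given those errors, $\bar X$ is sub-Gaussian with scale $\sigma/\sqrt M\le\tau$, so $e^{|\bar X|/\tau}$ has conditional mean at most 4. Lemma 1 gives $\mathbb Ee^{G_x/2}\le2$. The expectation is therefore at most $8KM\le8e^\kappa\le e^{4\kappa}$. ∎

### 8.2 Proof of Theorem 1

For finite $\sigma$ we have $\kappa\le2\ln K+\ln M$. Considering $\sigma\le\tau$ and $\sigma>\tau$ separately gives
$$\eta\kappa\le5b\,\tau\ln(1+\sigma/\tau).\tag{2}$$

**The case $m=0$.** Either $\sigma=\infty$, or $\kappa>n/4\ge\ln K$. The latter forces $M>1$ and $\eta=\tau$, so (2) applies with $\eta\kappa>\tau n/4$. In both cases $\rho\ge\tau/(20b)$.

A greedy move at $s$ loses at most $2\xi_s$, and a move by Min never lowers the value. Apply (1), independence, and a union bound over the $K^L$ paths. With probability at least $1-e^{-u}$, every path of length $L$ from $x$ satisfies
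$$\sum_s\xi_s\le\frac{\tau}{\sqrt b}\Big(\frac52bL+u\Big).$$
This proves the claim. From now on $m\ge1$, so $m\ge n/(8\kappa)$.

**Cost.** Each checkpoint has exactly
$$B=((K-1)M+1)K^k\le e^{2\kappa}$$
successors. The tree built in one round is a full $K$-ary tree with $B^{2m}\le N$ terminal states. Only its internal states are queried, and there are fewer than $N$ of them. Each complete round lasts at least $km\ge n/(8b)$ moves. Thus
$$I=\lceil L/(km)\rceil\le1+8bL/n$$
rounds cover $L$ moves.

**Loss in one round.** Suppose round $i$ starts at $z_i$. For each terminal state, take the mean of $|W-V|$ over the $m$ checkpoints used in its score. Let $E_i$ be the largest of these means.

If Max plays optimally for the true game, the true value never falls below $V_{z_i}$. The scored game therefore has value at least $V_{z_i}-E_i$, and the algorithm's strategy guarantees that score.

Let $z$ be any state reached during the round, including its endpoint. Continue from $z$ to a terminal state, with Max following the same strategy and Min playing optimally for the true game. The true value never rises along this continuation, which contains all $m$ scored checkpoints. The resulting score is at most $V_z+E_i$. Consequently,
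$$V_z\ge V_{z_i}-2E_i.\tag{3}$$

**Summing over rounds.** Count generations from the starting state $x$, and label the checkpoints of generation $t$ by words in $\{1,\dots,B\}^t$. Reveal the errors one generation at a time.

The identity of the generation-$t$ checkpoints, and all earlier estimates $W$, depend only on errors attached to states strictly above those checkpoints. Given this information, the errors attached to their subtrees retain their original independent laws. Lemma 2 therefore applies conditionally. For any fixed labels in $mI$ distinct generations, iterated conditioning gives
$$\mathbb E\exp\Big(\theta\sum|W-V|\Big)\le e^{4\kappa mI}.\tag{4}$$

Round $i\ge0$ scores generations $(i+1)m,\dots,(i+2)m-1$. These ranges are disjoint for different rounds. There are at most $B^{mI}$ choices for the labels of $z_0,\dots,z_{I-1}$, and $B^{2mI}$ choices of one terminal state in each round. This makes at most $e^{6\kappa mI}$ choices in all.

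By (4), Markov's inequality and a union bound, with probability at least $1-e^{-u}$ every possible play satisfies
$$\theta m\sum_{i<I}E_i\le10\kappa mI+u.$$
By (3), the loss over $L$ moves is then at most
$$\frac2\theta\Big(10\kappa I+\frac um\Big)\le C\sqrt b\,\frac{\eta\kappa}{n}\,(bL+n+u).$$
Finally, $\kappa\le n/4$ and (2) give $\eta\kappa/n\le5b\rho$. Taking $L=D$ and integrating the tail bound gives the bound on $R(N)$. ∎

### 8.3 Proof of Theorem 2

#### 8.3.1 Reduction to One Block

Cut a single-player tree into $\lfloor D/H\rfloor$ layers of *blocks*, each a complete subtree of depth $H$. The bottom states of a block are its *exits*. They are the roots of the next layer's blocks. Below the last layer, values stay constant.

Each block independently draws its values relative to its root, together with the errors attached to its internal states. In our constructions, each internal value is the maximum of its children's values. Some exits are designated *good*.

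In the *one-block problem*, the root has value zero and its outputs are free. An algorithm makes at most $Q$ further queries, and a query at an exit returns that exit's exact value. Call a block distribution *$Q$-hard* if no algorithm queries a good exit with probability greater than $1/Q$.

**Lemma 3.** *Suppose all blocks are $Q$-hard and $N\ge2$. For any algorithm with budget $N$, the expected number of blocks in which a good exit is queried or played is at most $4ND/Q$.*

*If also $Q\ge16NH$, $D\ge H$, and every exit that is not good loses at least $g$ relative to its block's root, then the expected regret is at least $gD/(4H)$.*

*Proof.* Make the algorithm query the path it plays. It now uses at most $2ND$ queries. At most $2ND/Q$ blocks receive more than $Q$ queries outside their roots.

Fix a block, and condition on all other randomness. Whether its root is ever queried is then determined. Every output at or below one of its exits is determined by that exit's value. The run can therefore be simulated in the one-block problem. Given that the root is queried, the probability of finding a good exit within the block's first $Q$ queries is at most $1/Q$. At most $2ND$ roots are queried, so summing over blocks proves the first claim.

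The played path crosses $\lfloor D/H\rfloor\ge D/(2H)$ blocks. In expectation, it leaves at most $4ND/Q\le D/(4H)$ of them by a good exit. ∎

#### 8.3.2 The Hard Block

Set
$$H=\lceil400n\rceil,\qquad Q=N^5,\qquad \Delta=\eta/128,$$
$$\mu=\min\{n,\ln(\sigma/\eta)\},\qquad j=1+\lfloor\mu/\ln(16K)\rfloor .$$
For $N\ge16$ we have $Q\ge16NH$.

Each internal state independently chooses a uniformly random child as its *heir*. Give the root *credit* $j$. If a state has credit $f$, its heir has credit $f$, and its other children have credit $\max(f-1,0)$. Writing $f_x$ for the credit of $x$, define
$$V_x=\Delta(f_x-j).$$
An exit is good if its credit is positive. Every other exit loses $g=j\Delta$. Since $j\ge(1+\mu)/(8b)$ and $n\rho\le\eta(1+\mu)$,
$$g\ge cn\rho/b.\tag{5}$$

The value errors are independent $\mathcal N(0,\sigma^2)$ variables. For the policy, each internal state draws a *hint* $a_s$. With probability $\delta=\Delta/\tau$ the hint is the heir, and otherwise it is a uniformly random child. Put
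$$X_r^\pi=\tau\big(\mathbf 1\{r=a_s\}-\mathbb P(r=a_s\mid V)\big).$$

If $f_s>0$, then $V$ identifies the heir of $s$, whose value exceeds its siblings' by $\Delta$. If $f_s=0$, the children have equal values and the hint is uniform given $V$. In both cases, $V_r-\tau\mathbb P(r=a_s\mid V)$ is the same for all children $r$. The policy output is thus a function of the hint alone.

Given $V$, hints at different states are independent. Each $X_r^\pi$ is centered and lies in an interval of length $\tau$, so Hoeffding's lemma shows that the errors are admissible. If $\tau=\infty$, omit the hints and set $\delta=0$.

By Lemma 3 and (5), it remains to show that this block is $Q$-hard.

#### 8.3.3 Overlap of Two Copies

Condition on all hints. The heirs remain independent, and each child is the heir with probability at most $\delta+(1-\delta)/K\le3/4$. Let $f,f'$ be two conditionally independent copies of the credits. Define
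$$O=\{x:f_x>0,\ f'_x>0\},\qquad Z=|O|,$$
$$w_0=(8K)^{2j-2}\le N^2,\qquad \beta=\frac1{1024w_0}.$$

**Lemma 4.** *We have $\mathbb P(O\text{ contains an exit})\le w_0(7/8)^H$ and $\mathbb Ee^{\beta Z}\le2$.*

*Proof.* Give $x\in O$ the weight $w(x)=(8K)^{f_x+f_x'-2}\in[1,w_0]$, and give all other states weight zero. States outside $O$ have no descendants in $O$.

For an internal $x\in O$, let $S_x$ be the total weight of its children. A child that is the heir in both copies has weight $w(x)$, and such a child exists with probability at most $3/4$. Every other child has weight at most $w(x)/(8K)$. Thus, given the credits at $x$,
$$S_x\le2w(x),\qquad\mathbb ES_x\le\tfrac78w(x).$$
The expected total weight of the exits is at most $w_0(7/8)^H$. This proves the first claim.

Let $t=16\beta$, and let $Z_x$ count the states of $O$ in the subtree of $x$. We show by induction from the exits upward that
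$$\mathbb E[e^{\beta Z_x}\mid f_x,f'_x]\le e^{tw(x)}.$$
This is immediate at exits and outside $O$. Let $x\in O$ be internal, with weight $w$. Its children's subtrees are independent given their credits. Using $e^v\le1+v+v^2$ on $[0,1]$, the left side is at most
$$e^\beta\,\mathbb Ee^{tS_x}\le\exp\big(\beta+\tfrac78tw+4t^2w^2\big)\le e^{tw}.$$
The last step uses $\beta\le tw/16$ and $tw\le1/64$. At the root, the bound is $e^{1/64}\le2$. ∎

#### 8.3.4 The Block Is Hard

Give the algorithm all hints and all internal value outputs for free, and fix its random choices. Until it finds a good exit, every exit query returns $-j\Delta$. It can therefore succeed only if a list $\mathcal L$ of at most $Q$ exits, determined by the free data, contains a good one.

Keep conditioning on the hints. Under a reference law $\mathbb P_0$, let the value outputs be independent $\mathcal N(-j\Delta,\sigma^2)$ variables. Let $L_f$ be the likelihood ratio of the outputs given credits $f$, relative to $\mathbb P_0$. Take $L_f=1$ if $\sigma=\infty$.

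Since $j\le2^{j-1}$ and $(16K)^{j-1}\le\sigma/\eta$, we have $j^2\Delta^2/\sigma^2\le1/(128^2w_0)\le\beta/4$. Hence
$$\mathbb E_0[L_fL_{f'}]=\exp\Big(\frac{\Delta^2}{\sigma^2}\sum_{x\text{ internal}}f_xf'_x\Big)\le e^{\beta Z/4}.\tag{6}$$

For each exit $y$, put $\varphi_y=\mathbb E_f[L_f\mathbf 1\{f_y>0\}]$. By Cauchy–Schwarz, the success probability is at most
$$\mathbb E_0\sum_{y\in\mathcal L}\varphi_y\le\Big(Q\sum_y\mathbb E_0\varphi_y^2\Big)^{1/2}.$$
Now use (6), the inequality $Z\le(4/\beta)e^{\beta Z/4}$, Cauchy–Schwarz and Lemma 4:
$$\sum_y\mathbb E_0\varphi_y^2\le\mathbb E\big[Ze^{\beta Z/4}\,\mathbf 1\{O\text{ contains an exit}\}\big]\le\frac4\beta\sqrt{2w_0(7/8)^H}.$$
Here $4/\beta\le N^5$, $\sqrt{2w_0}\le N^2$ and $(7/8)^{H/2}\le N^{-25}$. The success probability is at most $N^{-13/2}\le1/Q$.

The regret averaged over our random rewards is therefore at least $c\rho D/b$. So some fixed reward assignment, with its admissible error laws, has at least this regret. ∎

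### 8.4 Proofs of the Corollaries

*Corollary 1.* Put $S=\tau\ln(1+\sigma/\tau)\ge\eta\ln2$. Theorem 1 shows that $\ln N\ge C_KS/\varepsilon$ suffices. Conversely, if budget $N$ suffices, Theorem 2 applied to $N'=\max(N,16)$ gives $\min(\tau,S/\ln N')\le C_K\varepsilon$. For small enough $\varepsilon/\eta$, this forces $\ln N'\ge c_KS/\varepsilon>\ln16$, and so $N'=N$. ∎

*Corollary 2.* With both networks, $\rho D\le\ln(1+D)/\ln N$. Take $N=\lceil(1+D)^{C_K/\varepsilon}\rceil$. If $D\ge\ln N$, apply Theorem 1. Otherwise, query the whole tree, which has at most $KN^{\ln K}$ states.

For the lower bounds, take $N=\lfloor e^{D/500}\rfloor$ in Section 8.3. For large $D$ we have $D/2<H\le D$, so there is a single block. Shift its root value to 1.

With the value network alone, $j=1$ and $g=1/128$. With the policy alone, $\Delta=1/(128D)$ and $c_KD\le j\le D$, so $c_K\le g\le1/128$. In both cases the rewards lie in $[0,1]$, and Lemma 3 gives regret at least $g/4$. ∎

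### 8.5 Proof of Theorem 3

**Lower bound.** In layer $i\ge1$, use the blocks of Section 8.3 with scales $\sigma_{iH},\tau_{iH}$. These are admissible by monotonicity. Since $D\le N$, Lemma 3 shows that with probability at least $1/2$ no good exit is played. By (5), the regret is at least
$$c_K\sum_{i=1}^{\lfloor D/H\rfloor}H\rho_{iH}\ge c_K\sum_{d=H}^D\rho_d .$$

**Upper bound.** Put $d_0=\lfloor n/(4\ln K)\rfloor$ and $d_i=2^id_0$. If $D\le d_0$, query the whole tree. Otherwise, define a strategy from depth $d_0$ onward by restarting Algorithm 2 at each depth $d_i<D$, with scales $\sigma_{d_i},\tau_{d_i}$ and budget $\lfloor\sqrt N\rfloor\ge K^4$. The smaller budget increases each $\rho_d$ by a factor of at most 3.

Apply Theorem 1 with a union bound over the $K^{d_i}$ possible starting states of phase $i$. The largest loss in that phase, over all starting states and opponents, has positive part of expectation at most
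$$C_Kd_i\rho_{d_i}\le 2C_K\sum_{d_i/2<d\le d_i}\rho_d .$$
Let $\Lambda$ be the sum of these positive parts. Let $\Lambda'$ be the corresponding quantity for the same strategy played by Min. Both have expectation at most $C_K\sum_{d_0/2<d\le D}\rho_d$, and $d_0/2\ge n/(16\ln K)$.

From each state $x$ at depth $d_0$, simulate these two strategies against each other. The resulting reward lies in $[V_x-\Lambda,V_x+\Lambda']$. Play the first $d_0$ moves by minimax on these rewards, which loses at most $\Lambda+\Lambda'$. Then follow Max's strategy, which loses at most $\Lambda$. Since $K^{d_0}\le N^{1/4}$, the total number of queries is at most $4N^{3/4}D\le ND$. ∎

### 8.6 Proof of Theorem 4

**(a)** Use the block of Section 8.3 with $j=1$, Gaussian policy errors and no hints. Reveal all the logits $V_r+X^\pi_r$ in the block along with the value outputs. Under $\mathbb P_0$, give all of them mean $-\Delta$. The exponent in (6) is then at most
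$$\Delta^2(\sigma^{-2}+\tau^{-2})Z\le Z/8192\le\beta Z/4.$$
The rest of the proof is unchanged, with $g=\eta/128$.

**(b)** Let $h=AN^2$, where the integer $A$ depends on $K$ and is chosen below. Put $H=2h$ and $Q=16NH$. Choose heirs uniformly and independently, and let every move to a non-heir lose $\tau$. An exit is good if its first $h$ moves contain fewer than $ah$ such mistakes, where $a>0$ is also chosen below. Every other exit loses at least $ah\tau$.

The policy output at $s$ depends only on the heir of $s$ and the errors attached to $s$. Let $q(\cdot\mid s)$ be the posterior law of the heir given that output. These vectors are i.i.d., have positive entries, and have a law depending only on $K$. Hence, for large enough $t$,
$$\lambda:=\mathbb E\sum_r\big(q(r\mid s)+e^{-t}\big)^2<1 .$$
Choose $a$ so that $e^{2ta}=\lambda^{-1/2}$.

First suppose there is no value network. Condition on all policy outputs, the heirs of all states at depth at least $h$, and the algorithm's random choices. For $y$ at depth $h$, let $\psi_y$ be the conditional probability that the path to $y$ has fewer than $ah$ mistakes. The remaining heirs are conditionally independent, so Markov's inequality gives
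$$\psi_y\le e^{tah}\prod_{(s,r)\text{ on the path to }y}\big(q(r\mid s)+e^{-t}\big),\qquad\text{and so}\qquad\mathbb E\sum_y\psi_y^2\le\lambda^{h/2}.$$

Reaching an exit below $y$ costs at least $h$ queries in the subtree of $y$. So exits are queried below at most $Q/h=32N$ states at depth $h$. Under the conditioning, these queries reveal only the values of those states, each of which has at most $h+1$ possibilities.

The run is therefore a decision tree of depth at most $32N$ and arity at most $h+1$. All the depth-$h$ states it can test lie in a list of size at most $(h+1)^{32N}$, determined by the conditioning. By Cauchy–Schwarz, the success probability is at most
$$p_0=(h+1)^{16N}\lambda^{h/4}.$$

Now restore the value network. Compare the run with one in which the internal value outputs are independent $\mathcal N(0,\sigma^2)$ variables, for which the bound $p_0$ applies. Fix all other randomness. Each query shifts a Gaussian mean by at most $\tau H$. By iterated conditioning, the likelihood ratio of the transcript has second moment at most $\exp(Q\tau^2H^2/\sigma^2)$.

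If this is at most $e$, Cauchy–Schwarz bounds the success probability by $\sqrt{ep_0}$. Choose $A$ so large that $\sqrt{ep_0}\le1/Q$ for all $N\ge16$. Since $QH^2=128A^3N^7$, the second-moment condition holds when $\sigma/\tau\ge C_KN^4$.

The block is then $Q$-hard. For $D\ge H$, Lemma 3 gives regret at least $a\tau D/8$. ∎
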